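# Tracking an Auto-Regressive Process Whose Innovations Are Only Uncorrelated

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sender describes an $n$-dimensional AR[1] process with coefficient $\alpha$, using $nR$ bits per slot over a link with unit delay, to a receiver that estimates its current value. Jinan, Parag and Tyagi found the best worst-case accuracy for i.i.d. innovations and large $n$. Their answer depends on the process only through its covariance. We ask whether the covariance is enough to guarantee it, and show that for deterministic codes it is not. Our results are asymptotic in the dimension, the horizon and a bound on fourth moments. If the innovations are only uncorrelated and every slot is sampled, the maxmin accuracy is strictly smaller at every positive rate. For $R\ge4$ and $2^R\ge 4R/\alpha$, it equals
$$\Big(\frac{\alpha-2^{-R}}{1-\alpha2^{-R}}\Big)^2,$$
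and a damped successive update scheme attains it. If only the time-averaged autocorrelation is prescribed, this formula holds for all $R>\log(1/\alpha)$, and the accuracy is zero at lower rates. For uncorrelated innovations and slower sampling, we find the leading term of the loss due to quantization at high rates. It is of order $2^{-R}$, compared with $2^{-2R}$ for independent innovations.

## I. Introduction

An auto-regressive model is usually obtained by fitting correlations. Such a fit says that the innovations are uncorrelated. The analysis of a remote estimator usually assumes that they are independent. For linear prediction the distinction is immaterial. We study whether it remains so when the observations must cross a link of limited rate.

Consider the process $X_t=\alpha X_{t-1}+\xi_t$ in $\mathbb R^n$, with unit variance per coordinate. A sensor samples it every $s$ slots and sends $nR$ bits in each slot, which arrive one slot later. The accuracy of the receiver is one minus its time-averaged mean square error (MSE) per coordinate. Jinan, Parag and Tyagi [1] showed that, for large $n$, the best accuracy guaranteed over all i.i.d. innovation sequences with bounded fourth moments is $\delta_0(R)g(s)$, where
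$$\delta_0(R)=\frac{\alpha^2(1-2^{-2R})}{1-\alpha^22^{-2R}},\qquad g(s)=\frac{1-\alpha^{2s}}{s(1-\alpha^2)}.$$
A deterministic *successive update* scheme attains this value, and the Gauss–Markov process is a worst case. The quantizer in that scheme has a guarantee for every input in a ball, and the scheme uses only second moments of the process. Does the result then hold for every process with the same covariance?

It does not. The error made by a good quantizer can be uncorrelated with the entire past of the process, although it is a function of that past. A process can therefore use this error as its next innovation without changing its covariance. The two errors then add in amplitude instead of in power. The code can respond, since such an innovation is partly known to the decoder. We determine the value of the resulting game for $s=1$ at rates above an explicit threshold.

For block codes, the Gaussian source is a worst case under second-moment constraints [2], [3]. Sequential coding of Gauss–Markov sources is treated in [4], [5], and [1], the closest work to ours, adds sampling, delay and universality. These sequential results assume independent innovations. Sources that are chosen with knowledge of the code appear in Berger's source coding game [6], [7], which concerns block codes on finite alphabets.

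At the other extreme are disturbances constrained only in norm, for which volume arguments are standard [8]. With $w^2=1-\alpha^2$ and $b=2^{-R}$, they lead to the squared error $w^2/(1-\alpha b)^2$. Independent innovations give $w^2/(1-\alpha^2b^2)$. Our value $w^2(1-b^2)/(1-\alpha b)^2$ lies strictly between the two. Worst-case disturbances subject to whiteness constraints were studied by Paganini [9] for linear systems without a rate constraint. Randomization is a standard tool in zero-delay coding [10], and dither makes quantization noise independent of the source [11]. We know of no earlier evaluation of what a deterministic causal code can guarantee from the covariance alone.

We make two main contributions. The first is a scheme that applies only part of each update, and that steers each quantization error away from the earlier ones. The second is a construction that produces, for any given code, a hard process with exactly the AR[1] covariance. The process repeatedly rescales what the decoder has not yet learned, much as the transmitter does in the Schalkwijk–Kailath scheme [12]. We control it by entropy accounting of the kind used in [13], [5].

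Section II formulates the problem, Section III describes the scheme, and Section IV states the results. The scheme is analyzed in Section V, and achievability is completed in Section VI. Section VII proves the converse bounds, and Section VIII discusses what remains open.

## II. Problem Formulation

Fix $\alpha\in(0,1)$, and write $w=\sqrt{1-\alpha^2}$ and $b=2^{-R}$. The logarithm $\log$ and differential entropy $h$ are in base 2. We use $\|\cdot\|$ for the Euclidean and operator norms, and $\tau(A)=\operatorname{tr}(A)/n$ for the normalized trace. Functions of a symmetric matrix act on its eigenvalues. For a random vector $Y$, let $\|Y\|_{L_p}=n^{-1/2}(\mathbb E\|Y\|^p)^{1/p}$.

### A. Classes of processes

We consider zero-mean processes $X_0,\dots,X_{T-1}$ in $\mathbb R^n$ with $\|X_t\|_{L_4}^2\le\kappa$ for all $t$. The innovations are $\xi_t=X_t-\alpha X_{t-1}$. There are three classes, $\mathbb X\subset\mathbb U\subset\mathbb S$.

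- In $\mathbb X$, the class of [1], $X_0$ has covariance $I$. The innovations are i.i.d., independent of $X_0$, and have covariance $w^2I$.
- In $\mathbb U$, we require only $\mathbb E X_tX_u^\top=\alpha^{|t-u|}I$. Equivalently, $X_0,\xi_1,\xi_2,\dots$ have the covariances above and are uncorrelated.
- In $\mathbb S$, we prescribe only the autocorrelation averaged over time and coordinates:
$$\rho_X(k)\triangleq\frac1{n(T-k)}\sum_{t=0}^{T-1-k}\mathbb E\langle X_t,X_{t+k}\rangle=\alpha^k,\qquad0\le k<T.$$

### B. Encoder, channel and decoder

Tracking codes are as in [1]. In slot $t$, the encoder sends $C_t\in\{0,1\}^{\lfloor nR\rfloor}$, a function of the samples $X_{ks}$ with $ks\le t$. The decoder forms $\hat X_t$ as a function of $C_0,\dots,C_{t-1}$, with $\hat X_0=0$. These functions are deterministic, and otherwise arbitrary.

### C. Performance metrics

Let $D_t=\|X_t-\hat X_t\|_{L_2}^2$ and $\overline D=T^{-1}\sum_{t<T}D_t$.

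**Definition 1 (Asymptotic maxmin accuracy).** For $\mathbb A\in\{\mathbb X,\mathbb U,\mathbb S\}$,
$$\delta^*(R,s,\mathbb A)=\lim_{\kappa\to\infty}\limsup_{T\to\infty}\limsup_{n\to\infty}\ \sup_{\text{codes}}\ \inf_{X\in\mathbb A}\,(1-\overline D).$$

The outer limit exists by monotonicity. It is not taken in [1], where the value $\delta_0(R)g(s)$ does not depend on $\kappa$. Our achievability results hold for each $\kappa$. In our converse bounds, $\kappa$ depends on the desired precision, but not on $n$, $T$ or the code.

## III. The Damped Successive Update Scheme

### A. The choice of quantizers

We use a gain-shape quantizer with a second input $m$, known only to the encoder. It specifies a direction that the quantization error must avoid.

**Definition 2 (Steerable quantizer).** Let $\beta\in(0,1)$. A $(\beta,\varepsilon)$-*steerable quantizer* with dynamic range $M$ is a map $Q:\mathbb R^n\times\mathbb R^n\to\mathbb R^n$ with at most $2^{\lfloor nR\rfloor}$ values and the following properties. For all inputs, $\|Q(y,m)\|\le\|y\|/\sqrt{1-\beta^2}$. If $\|y\|>M\sqrt n$, which we call an overload, then $Q(y,m)=0$. Otherwise $Q(y,m)=y+z+z'$, where
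$$\|z\|^2\le\frac{\beta^2}{1-\beta^2}\|y\|^2,\qquad\langle z,m\rangle\le0,\qquad\|z'\|\le\varepsilon\sqrt n.$$

### B. Description of the scheme for $s=1$

Take $b<\beta<\alpha$, and initialize $\hat X_0=m_0=0$.

**The encoder.**

1. At time $t$, compute the error $Y_t=X_t-\hat X_t$.
2. Send the index of $Q(Y_t,m_t)=Y_t+z_t+z_t'$.
3. Set $m_{t+1}=\beta m_t+z_t$, with $z_t=0$ in case of overload.

**The decoder.** On receiving this index, output
$$\hat X_{t+1}=\alpha\hat X_t+(\alpha-\beta)\,Q(Y_t,m_t).$$

With this scaling of $Q$, the scheme of [1] corresponds to the gain $\alpha(1-\beta^2)$. Our gain $\alpha-\beta$ is smaller.

### C. Description of the scheme for $s\ge2$

Here we refine an estimate $U_{k,j}$ of the latest sample, as in [1]. Set $U_{0,0}=0$ and $U_{k,0}=\alpha^sU_{k-1,s}$. With $Y_{k,j}=X_{ks}-U_{k,j}$, slot $ks+j$ carries the update
$$U_{k,j+1}=U_{k,j}+Q(Y_{k,j},0),\qquad 0\le j<s.$$
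The decoder outputs $\hat X_{ks+j}=\alpha^jU_{k,j}$ for $1\le j\le s$, with one exception:
$$\hat X_{ks+2}=\alpha^2U_{k,2}+\mu\,(U_{k,2}-U_{k,1}),\qquad\mu=\frac{\alpha^2}{1+\alpha^2}.$$
The extra term exploits any correlation between $\xi_{ks+1}$ and the first quantization error.

## IV. Main Results

### A. Characterization of the maxmin accuracy

Define
$$\delta_1(R)=\Big(\frac{(\alpha-2^{-R})_+}{1-\alpha2^{-R}}\Big)^2 .$$
We will repeatedly use the identity
$$(1-\alpha\gamma)^2=w^2(1-\gamma^2)+(\alpha-\gamma)^2.\tag{1}$$
In particular, $1-\delta_1(R)=w^2(1-b^2)/(1-\alpha b)^2$ when $b\le\alpha$.

**Theorem 1 (The achievability).** For every $R>0$,
$$\delta^*(R,1,\mathbb U)\ge\delta^*(R,1,\mathbb S)\ge\delta_1(R).$$
For $R>\log(1/\alpha)$, the damped successive update scheme attains this bound asymptotically.

**Theorem 2 (The converse).**

(a) If $R\ge4$ and $2^R\ge4R/\alpha$, then $\delta^*(R,1,\mathbb U)=\delta_1(R)$.

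(b) For every $R>0$, $\delta^*(R,1,\mathbb S)=\delta_1(R)$.

For example, take $\alpha=0.99$ and $R=5$. Quantization raises the MSE above $w^2$ by about $0.1\%$ for $\mathbb X$, and by about $6.4\%$ for $\mathbb U$.

By part (b), a code can do uniformly better than the estimate $0$ on $\mathbb S$ if and only if $R>\log(1/\alpha)$. This is the rate that the data-rate theorem [8] assigns to an *unstable* pole at $1/\alpha$.

### B. Uncorrelated innovations at arbitrary rates

Some restriction on $R$ is necessary in Theorem 2(a). For $\mathbb U$, a code of low rate can describe a few coordinates accurately and ignore the rest. Let $\mathcal E$ be the least concave majorant of $r\mapsto(\alpha-2^{-r})_+^2$ on $[0,\infty)$.

**Theorem 3 (A gap at every rate).** For every $R>0$, we have $\delta^*(R,1,\mathbb U)<\delta_0(R)$. Moreover,
$$\mathcal E(R)\le\delta^*(R,1,\mathbb U)\le\frac{1+\alpha^2}{(1-\alpha^2)^2}\,\mathcal E(R).\tag{2}$$

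The ratio of the bounds in (2) tends to $1$ as $\alpha\to0$, uniformly in $R$. Note that $\mathcal E(R)\le\alpha^2R/\log(1/\alpha)$. For fixed $R$, the chord from $0$ to $\log(1/\alpha)+\log\log(1/\alpha)$ matches this bound asymptotically. Hence
$$\delta^*(R,1,\mathbb U)\sim\frac{\alpha^2R}{\log(1/\alpha)},\qquad\text{whereas}\qquad\delta_0(R)\sim\alpha^2(1-2^{-2R}).$$
Dropping independence can therefore reduce the accuracy by an unbounded factor.

### C. Slow sampling

**Theorem 4 (High-rate accuracy).** Fix $\alpha$ and $s\ge2$. As $R\to\infty$,
$$\delta^*(R,s,\mathbb U)=\alpha^2g(s)-\frac{2\alpha}{s}\sqrt{\frac{(1-\alpha^2)(1-\alpha^{2s})}{1+\alpha^2}}\;2^{-R}+O(2^{-2R}).$$

In comparison, $\delta_0(R)g(s)=\alpha^2g(s)-\Theta(2^{-2R})$. To come within a small tolerance of the unquantized accuracy, one thus needs asymptotically twice as many bits for $\mathbb U$ as for $\mathbb X$.

## V. Analysis of the Damped Successive Update Scheme

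The guarantee for $s=1$ holds path by path. For a sequence of vectors, write $|y|^2=\sum_{t<T}\|y_t\|^2$.

**Lemma 5.** Let $v_0=X_0$ and $v_{t+1}=\beta v_t+\xi_{t+1}$. On every path without overload, the scheme of Section III-B satisfies
$$|Y|\le\frac{1-\beta^2}{1-\alpha\beta}\big(|v|+\varepsilon\sqrt{nT}\big).$$

*Proof.* The decoder's update gives
$$Y_{t+1}=\beta Y_t+\xi_{t+1}-(\alpha-\beta)(z_t+z_t').$$
Hence $Y_t=v_t-(\alpha-\beta)(m_t+m_t')$, where $\|m_t'\|\le\varepsilon\sqrt n/(1-\beta)$.

Since $\langle z_t,m_t\rangle\le0$, we have $\|m_{t+1}\|^2\le\beta^2\|m_t\|^2+\|z_t\|^2$. Summing and using $m_0=0$, we get $(1-\beta^2)|m|^2\le|z|^2$. Thus $|m|\le\beta|Y|/(1-\beta^2)$. By the triangle inequality,
$$|Y|\le|v|+\varepsilon\sqrt{nT}+\frac{\beta(\alpha-\beta)}{1-\beta^2}|Y|,$$
and rearranging completes the proof. ∎

**Lemma 6.** For either scheme of Section III, let $\mathcal O$ be the event that an overload occurs before time $T$. If $Y$ is any quantizer input or estimation error before time $T$, then
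$$\|Y\mathbf 1_{\mathcal O}\|_{L_2}^2\le c_0^4T\kappa^2/M^2,$$
where $c_0$ depends only on $T$ and $\beta$.

*Proof.* Let $X^*=\max_{t<T}\|X_t\|$. Induction using $\|Q(y,m)\|\le\|y\|/\sqrt{1-\beta^2}$ gives $\|Y\|\le c_0X^*$ on every path. In particular, $\mathcal O$ implies $c_0X^*>M\sqrt n$. Therefore
$$\mathbb E\|Y\|^2\mathbf 1_{\mathcal O}\le\frac{c_0^4\,\mathbb E(X^*)^4}{nM^2}\le\frac{c_0^4Tn\kappa^2}{M^2}.\qquad∎$$

## VI. Asymptotic Achievability Using a Random Covering

The spherical codes of [14], [3] meet every cap of a given angle. We need a code that meets every half of such a cap, which costs no extra rate asymptotically.

We use the $\varepsilon$-net theorem [15], [16] for intersections of two half-spaces in $\mathbb R^n$, a class of VC dimension $O(n)$. For the uniform probability measure on the sphere and $0<p<1/2$, it provides $O((n/p)\log(n/p))$ points of the sphere that meet every such intersection of measure at least $p$.

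**Lemma 7.** For $b<\beta<1$ and $M,\varepsilon>0$, a $(\beta,\varepsilon)$-steerable quantizer with dynamic range $M$ exists for all large $n$.

*Proof.* For a unit vector $u$ and a vector $v\perp u$, consider
$$\{c:\ \|c\|=1,\ \langle c,u\rangle\ge\sqrt{1-\beta^2},\ \langle c,v\rangle\le0\}.$$
By symmetry, this set has at least half the measure of the corresponding cap, which is $\beta^{n+o(n)}$ [14]. Hence some collection $\mathcal C$ of $\beta^{-n+o(n)}$ unit vectors meets all these sets.

Given $0<\|y\|\le M\sqrt n$ and $m$, take $u=y/\|y\|$ and $v=m-\langle m,u\rangle u$. Let $c$ be the first element of $\mathcal C$ in the set above. Put $r=\|y\|/\langle c,u\rangle$ and $z=rc-y$. Then $r\le\|y\|/\sqrt{1-\beta^2}$ and $z\perp u$. Consequently,
$$\|z\|^2=r^2-\|y\|^2\le\frac{\beta^2\|y\|^2}{1-\beta^2},\qquad\langle z,m\rangle=r\langle c,v\rangle\le0 .$$
Round $r$ down to a multiple $\hat r$ of $\varepsilon\sqrt n$, and set $Q(y,m)=\hat rc$. For all other $y$, set $Q(y,m)=0$. The number of possible gains does not depend on $n$. Since $\beta>2^{-R}$, the rate constraint holds for large $n$. ∎

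*Proof of Theorem 1.* If $b\ge\alpha$, use the estimate $0$. Otherwise fix $\beta\in(b,\alpha)$ and $X\in\mathbb S$, and let $\tilde X(\omega)=\sum_{t<T}X_te^{i\omega t}$. Then
$$\frac{\mathbb E\|\tilde X(\omega)\|^2}{nT}=\sum_{|k|<T}\Big(1-\frac{|k|}T\Big)\alpha^{|k|}e^{i\omega k},$$
which converges uniformly to $w^2/|1-\alpha e^{i\omega}|^2$.

The vectors $v_0,\dots,v_{T-1}$ are the first $T$ Fourier coefficients of $\tilde X(\omega)(1-\alpha e^{i\omega})/(1-\beta e^{i\omega})$. By Parseval's identity,
$$\frac{\mathbb E|v|^2}{nT}\le\frac{w^2}{1-\beta^2}+o(1)\qquad\text{as }T\to\infty,$$
uniformly in $n$ and $X$. For given $T$ and $\kappa$, choose $\varepsilon$ small, $M$ large, and then $n$ large. Lemmas 5–7 yield
$$\overline D\le\frac{w^2(1-\beta^2)}{(1-\alpha\beta)^2}+o(1).$$
The result follows on letting $\beta\downarrow b$. ∎

*Proof of the lower bound in (2).* Split the coordinates into two groups in fixed proportions. The restriction of $X\in\mathbb U$ to either group again lies in $\mathbb U$, with a larger $\kappa$. The preceding proof applies to every $\kappa$, all large $T$, and then all large $n$. We may therefore code the two groups separately, at any two rates whose weighted mean is less than $R$. This attains the least concave majorant of $\delta_1$, which is at least $\mathcal E$. ∎

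*Proof of achievability in Theorem 4.* Here and in Section VII-E, write
$$a=\sqrt{1-\alpha^{2s}},\qquad\tilde w=\frac{w}{\sqrt{1+\alpha^2}},\qquad\chi=2\alpha a\tilde w .$$
Since $s^{-1}\sum_{j=1}^s\alpha^{2j}=\alpha^2g(s)$, the theorem asserts that the optimal total MSE per sampling period is
$$\sum_{j=1}^s(1-\alpha^{2j})+\chi b+O(b^2).\tag{3}$$

Use the scheme of Section III-C with $\beta=b+b^2$, where $b$ is small. By Lemmas 6 and 7, we can choose $\varepsilon$ and $M$ so that, for large $n$,
$$\|Y_{k,j+1}\|_{L_2}\le\frac{\beta}{\sqrt{1-\beta^2}}\|Y_{k,j}\|_{L_2}+b^2 .$$
Let $\zeta_j=X_{ks+j}-\alpha^jX_{ks}$. Then $\|\zeta_j\|_{L_2}^2=1-\alpha^{2j}$ and $Y_{k+1,0}=\zeta_s+\alpha^sY_{k,s}$. Induction gives $\|Y_{k,0}\|_{L_2}\le2$, and so $\|Y_{k,j}\|_{L_2}=O(b^2)$ for $j\ge2$. It follows that $\|Y_{k,1}\|_{L_2}\le ab+O(b^2)$ for $k\ge1$.

Up to terms of $L_2$ norm $O(b^2)$, the error at time $ks+j$ is $\zeta_1+\alpha Y_{k,1}$ for $j=1$, is $\zeta_2-\mu Y_{k,1}$ for $j=2$, and is $\zeta_j$ for $j\ge3$. Hence
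$$\sum_{j=1}^sD_{ks+j}=\sum_{j=1}^s(1-\alpha^{2j})+\frac2n\mathbb E\langle Y_{k,1},\alpha\zeta_1-\mu\zeta_2\rangle+O(b^2).$$
Since the innovations are uncorrelated,
$$\|\alpha\zeta_1-\mu\zeta_2\|_{L_2}^2=w^2\big(\alpha^2(1-\mu)^2+\mu^2\big)=\alpha^2\tilde w^2.$$
The Cauchy–Schwarz inequality now bounds the sum by (3). The first and last periods contribute $O(1/T)$ to $\overline D$. ∎

## VII. Converse Bounds: Proofs of Theorems 2–4

### A. A process that hides from a given code

The process will maintain a white vector $H_t$ that is uncorrelated with every function of the messages received so far. For $H$ with $\mathbb EHH^\top=I$ and a $\sigma$-field $\mathcal F$, define
$$J(H|\mathcal F)=\frac n2\log(2\pi e)-h(H|\mathcal F)\ge0 .$$

**Lemma 8 (One step).** Suppose that $J(H|\mathcal F)<\infty$ and that $C$ takes at most $2^{nR}$ values. Put
$$\mathcal F^+=\mathcal F\vee\sigma(C),\qquad\Delta=H-\mathbb E[H|\mathcal F^+],\qquad\Gamma=(\mathbb E\Delta\Delta^\top)^{1/2}.$$
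Then $0\prec\Gamma\preceq I$. Let $B$ be a deterministic matrix with $\|B\|\le1$, and let $Z$ be a standard Gaussian vector independent of everything above. Define
$$H'=B^\top\Gamma^{-1}\Delta+(I-B^\top B)^{1/2}Z,\qquad W=(I-BB^\top)^{1/2}\Gamma^{-1}\Delta-BZ,$$
and set $\mathcal F'=\mathcal F^+\vee\sigma(W)$ and $K=\Gamma B$. Then:

(a) $\mathbb E[H'|\mathcal F^+]=0$, $\ \mathbb EH'H'^\top=I$, and $\mathbb EHH'^\top=K$.

(b) $H-KH'$ is $\mathcal F'$-measurable and uncorrelated with $H'$.

(c) $J(H'|\mathcal F')\le J(H|\mathcal F)+nR+\log\det\Gamma$.

*Proof.* We have $h(\Delta|\mathcal F^+)\ge h(H|\mathcal F)-nR>-\infty$, so $\Gamma$ is nonsingular. Since $\Delta$ is an orthogonal projection of $H$, we have $\mathbb EH\Delta^\top=\Gamma^2\preceq I$. Part (a) follows directly.

The map $(\Gamma^{-1}\Delta,Z)\mapsto(H',W)$ is orthogonal, because $B(I-B^\top B)^{1/2}=(I-BB^\top)^{1/2}B$. (This is Halmos's dilation [17].) Inverting it gives $\Gamma^{-1}\Delta=BH'+(I-BB^\top)^{1/2}W$. Thus
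$$H-KH'=\mathbb E[H|\mathcal F^+]+\Gamma(I-BB^\top)^{1/2}W,$$
which together with (a) proves (b).

Finally, $\mathbb EWW^\top=I$, so $h(W|\mathcal F^+)\le h(Z)$. Therefore
$$h(H'|\mathcal F')=h(\Gamma^{-1}\Delta|\mathcal F^+)+h(Z)-h(W|\mathcal F^+)\ge h(H|\mathcal F)-nR-\log\det\Gamma,$$
which is (c). ∎

Now fix a code with $s=1$. Let $X_0=H_0$ be standard Gaussian, and let $\mathcal F_0$ be trivial. Given $X_0,\dots,X_t$, the code produces $C_t$. Apply Lemma 8 to $(H_t,\mathcal F_t,C_t)$, with a matrix $B_t$, to obtain $\Gamma_t$, $K_t$, $H_{t+1}$ and $\mathcal F_{t+1}$. With $S_t$ invertible and $S_t^\top S_t=I-K_t^\top K_t$, set
$$X_{t+1}=\alpha X_t+\xi_{t+1},\qquad\xi_{t+1}=wS_t^{-\top}(H_{t+1}-K_t^\top H_t).\tag{4}$$

Write $A_t=\mathbb EX_tH_t^\top$. The matrices $B_t$ and $S_t$ are deterministic, and will be chosen as functions of $A_t$ and $\Gamma_t$. To control fourth moments, we *reset* whenever a fixed integer $L$ divides $t+1$, by taking $B_t=0$ and $S_t=I$.

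**Lemma 9.** Suppose that $\|B_t^\top\Gamma_t^{-1}\|\le\Lambda$ and $\|S_t^{-1}\|\le\Lambda$ for all $t$. Then $X\in\mathbb U$, with $\kappa$ depending only on $\alpha,\Lambda,L$. Furthermore, $A_0=I$, $\|A_t\|\le1$, and
$$A_{t+1}=\alpha A_tK_t+wS_t,\qquad D_t\ge\tau(A_tA_t^\top),\qquad\frac1T\sum_{t<T}\tau(\log\Gamma_t^{-1})\le R.\tag{5}$$

*Proof.* Call a vector *$t$-linear* if it equals $FH_t+V$, where $F$ is a deterministic matrix and $V$ is $\mathcal F_t$-measurable and uncorrelated with $H_t$. By Lemma 8(a,b), such a vector is also $(t+1)$-linear, with matrix $FK_t$. Moreover,
$$\xi_{t+1}=wS_tH_{t+1}-wS_t^{-\top}K_t^\top(H_t-K_tH_{t+1})$$
is $(t+1)$-linear, with matrix $wS_t$. By induction, $X_0,\dots,X_t$ are all $t$-linear, and the recursion for $A_t$ holds.

For any $t$-linear vector,
$$\mathbb E(FH_t+V)(H_{t+1}-K_t^\top H_t)^\top=FK_t-FK_t=0 .$$
So $\xi_{t+1}$ is uncorrelated with $X_0,\dots,X_t$. It has mean zero and covariance $w^2S_t^{-\top}(I-K_t^\top K_t)S_t^{-1}=w^2I$. Thus $X$ has the required covariance, which also gives $\|A_t\|\le1$.

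Next, $\|H_{t+1}\|_{L_4}\le2\Lambda\|H_t\|_{L_4}+3^{1/4}$, and $H_t$ is standard Gaussian whenever $L$ divides $t$. This bounds $\|H_t\|_{L_4}$ uniformly. By (4) and $\alpha<1$, it also bounds $\|X_t\|_{L_4}$.

The estimate $\hat X_t$ is $\mathcal F_{t-1}^+$-measurable, so $\mathbb E(X_t-\hat X_t)H_t^\top=A_t$. The coordinates of $H_t$ are orthonormal, and Bessel's inequality gives the bound on $D_t$. The last inequality in (5) follows by summing Lemma 8(c), since $J(H_0|\mathcal F_0)=0\le J(H_T|\mathcal F_T)$. ∎

### B. A single-letter bound

For $c>0$, define
$$\Psi_c(\gamma)=2cw\sqrt{1-\gamma^2}-c^2(1-\alpha\gamma)^2 .$$

**Lemma 10.** Let $\gamma_0\in(0,1)$, and let $\ell$ be convex and nonincreasing on $[0,\infty)$. If
$$\Psi_c(\min\{\gamma,\gamma_0\})\ge\ell(\log(1/\gamma))\qquad\text{for all }\gamma\in(0,1],$$
then $\delta^*(R,1,\mathbb U)\le1-\ell(R)$.

*Proof.* For $0<\eta<\gamma_0$, let
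$$q(\gamma)=\min\{\gamma,\gamma_0\}\,\mathbf 1_{\{\gamma\ge\eta\}}.\tag{6}$$
Between resets, take $B_t=\Gamma_t^{-1}q(\Gamma_t)$, so that $K_t=q(\Gamma_t)$, and take $S_t=(I-K_t^2)^{1/2}$. Lemma 9 applies with $\Lambda=\max\{\eta^{-1},(1-\gamma_0^2)^{-1/2}\}$.

Expanding the squared Frobenius norm of $A_t-c(I-\alpha K_t)$ and using (5), we get
$$\begin{aligned}D_t&\ge2c\,\tau\big(A_t(I-\alpha K_t)\big)-c^2\tau\big((I-\alpha K_t)^2\big)\\&=2c\big(\tau(A_t)-\tau(A_{t+1})\big)+\tau\big(\Psi_c(K_t)\big).\end{aligned}$$
The first term telescopes to a nonnegative quantity, since $\tau(A_0)=1\ge\tau(A_T)$. The truncation in (6) changes $\Psi_c$ by $O(\eta)$, and at most $T/L$ steps are resets. Hence
$$\overline D\ge\frac1T\sum_{t<T}\tau\big(\ell(\log\Gamma_t^{-1})\big)-O(\eta+1/L)\ge\ell(R)-O(\eta+1/L),$$
by Jensen's inequality and (5). This bound is uniform in $n$, $T$ and the code. Let $\eta\to0$ and $L\to\infty$. ∎

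*Proof of Theorem 2(a).* The hypotheses give $b\le1/16$ and
$$\alpha-b\ge(4R-1)b\ge5b\ln(1/b).$$
Take $c=wk$ with $k=\sqrt{1-b^2}/(1-\alpha b)^2$, and let
$$\psi(\gamma)=\Psi_c(\gamma)/w^2=2k\sqrt{1-\gamma^2}-k^2(1-\alpha\gamma)^2 .$$
Direct computation gives
$$w^2\psi(b)=1-\delta_1(R),\qquad\psi'(b)=\frac{2(\alpha-b)}{(1-\alpha b)^3}.$$

Put $\lambda=b\psi'(b)>0$ and $\gamma_0=b+\frac25(\alpha-b)\le\frac7{16}$. On $[0,\gamma_0]$,
$$-\psi''(\gamma)=\frac{2k}{(1-\gamma^2)^{3/2}}+2k^2\alpha^2\le\frac{2(1.38+16/15)}{(1-\alpha b)^3}\le\frac5{(1-\alpha b)^3}.$$
By Taylor's theorem,
$$\psi(\gamma_0)-\psi(b)\ge\tfrac15(\alpha-b)\psi'(b)\ge\lambda\ln(1/b).\tag{7}$$

We claim that
$$\psi(\min\{\gamma,\gamma_0\})\ge\psi(b)+\lambda\ln(\gamma/b),\qquad0<\gamma\le1 .$$
For $\gamma\ge\gamma_0$, this follows from (7). For $\gamma\le\gamma_0$, let $F(\gamma)=\psi(\gamma)-\psi(b)-\lambda\ln(\gamma/b)$. The function
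$$\gamma F'(\gamma)=2k^2\alpha\gamma(1-\alpha\gamma)-\frac{2k\gamma^2}{\sqrt{1-\gamma^2}}-\lambda$$
is concave and vanishes at $b$. It is positive somewhere in $(b,\gamma_0)$, because $F(b)=0$ and $F(\gamma_0)>0$ by (7). It is therefore negative on $(0,b)$, and on $(b,\gamma_0)$ it can change sign only from positive to negative. Thus $F\ge\min\{F(b),F(\gamma_0)\}=0$ on $(0,\gamma_0]$, which proves the claim.

Lemma 10 with $\ell(r)=w^2\big(\psi(b)-\lambda(r-R)\ln2\big)$ gives $\delta^*(R,1,\mathbb U)\le\delta_1(R)$. Theorem 1 gives equality. ∎

*Proof of the upper bound in (2).* Take $c=w^{-2}$ and $\gamma_0=\alpha$. For $\gamma\le\alpha$, identity (1) yields
$$1-\Psi_c(\gamma)=\Big(\frac{\sqrt{1-\gamma^2}}w-1\Big)^2+\frac{(\alpha-\gamma)^2}{w^4}\le\frac{1+\alpha^2}{w^4}(\alpha-\gamma)^2 .$$
Here we used $0\le\sqrt{1-\gamma^2}-w\le\alpha(\alpha-\gamma)/w$. The function $\mathcal E$ is concave and nondecreasing, so Lemma 10 applies with $\ell=1-(1+\alpha^2)w^{-4}\mathcal E$. ∎

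### C. The strict inequality in Theorem 3

We now choose $B_t$ so as to improve on independent Gaussian innovations at each step. Dropping the index $t$, let
$$P=w^2I+\alpha^2A\Gamma^2A^\top,\qquad N=\alpha^2A(\Gamma^2-\Gamma^4)A^\top,$$
$$B=\alpha\Gamma A^\top P^{-1/2},\qquad S=(w^2I+N)^{1/2}P^{-1/2}.$$
Then $B^\top B=I-w^2P^{-1}\preceq I$ and $S^\top S=I-K^\top K$. Since $w^2I\preceq w^2I+N\preceq P\preceq I$, Lemma 9 applies with $\Lambda=1/w$.

Between resets, $A_{t+1}=(P+\Xi)P^{-1/2}$, where
$$\Xi=w(w^2I+N)^{1/2}-w^2I\succeq wN/2 .$$
Consequently,
$$A_{t+1}A_{t+1}^\top\succeq P+2\Xi\succeq w^2I+\alpha^2A_t\Gamma_t^2\big(I+w(I-\Gamma_t^2)\big)A_t^\top.\tag{8}$$
At a reset, $A_{t+1}=wI$. Let $x_t=\tau(I-\Gamma_t^2)$, and let $x$ be its average over $t<T$. We derive two bounds from (8).

First, $u_t=1-\tau(A_tA_t^\top)\in[0,1]$ satisfies $u_0=0$, and $u_{t+1}\le\alpha^2(u_t+x_t)$ between resets. Averaging gives
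$$1-\overline D\le\alpha^2x/w^2+O(1/L).$$

Second, let $d_t=\det(A_tA_t^\top)^{1/n}$. Minkowski's determinant inequality gives $d_{t+1}\ge w^2+\alpha^22^{-2r_t}d_t$ between resets, where
$$r_t=\tau(\log\Gamma_t^{-1})-\tfrac12\tau\big(\log(I+w(I-\Gamma_t^2))\big).$$
We have $r_t\ge0$, because $\gamma^2(2-\gamma^2)\le1$. Since $\log(1+y)\ge y$ on $[0,1]$, the average of the $r_t$ is at most $R-wx/2$. At a reset, the bound on $d_{t+1}$ holds with an extra factor $w^2$.

Let $d$ be the geometric mean of $d_0,\dots,d_{T-1}$. The geometric mean is superadditive and $d_T\le1=d_0$, so
$$d\ge w^{2/L}\big(w^2+\alpha^22^{-2(R-wx/2)}d\big).$$
The AM–GM inequality gives $\overline D\ge d$. Also, $1-\delta_0(r)=w^2/(1-\alpha^22^{-2r})$. Hence $1-\overline D\le\delta_0(R-wx/2)+O(1/L)$.

Combining the two bounds and letting $L\to\infty$, we obtain
$$\delta^*(R,1,\mathbb U)\le\max_{0\le x\le2R/w}\min\Big\{\frac{\alpha^2x}{w^2},\ \delta_0\Big(R-\frac{wx}2\Big)\Big\}<\delta_0(R).$$
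This completes the proof of Theorem 3. ∎

### D. Proof of Theorem 2(b)

In $\mathbb S$, the hidden vector need not have constant variance, and we can rescale it by a fixed scalar. Fix a code, extended by constant messages beyond the horizon. Let $\beta=\min\{\alpha,b\}$ and $L>1$. We construct $H_t$ in consecutive blocks, with $H_t=0$ for $t<0$, and set
$$X_t=\sum_{j\ge0}f_jH_{t-j},\qquad\sum_{j\ge0}f_jz^j=\frac{w}{\sqrt{1-\beta^2}}\cdot\frac{1-\beta z}{1-\alpha z}.$$
This filter maps the AR[1] spectrum with coefficient $\beta$ to that with coefficient $\alpha$. Thus
$$\sum_{i,j}f_if_j\beta^{|k+i-j|}=\alpha^k,\qquad\Big(\sum_jf_j\beta^j\Big)^2=1-\delta_1(R),\tag{9}$$
where the second identity follows by evaluating the filter at $z=\beta$.

*The blocks.* Suppose a block starts at $t_0$, and let $\mathcal F$ be generated by the earlier $H_u$. Draw $H_{t_0}$ standard Gaussian, independent of $\mathcal F$, and iterate
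$$H_{t+1}=\beta^{-1}\big(H_t-\mathbb E[H_t\,|\,\mathcal F,C_{t_0},\dots,C_t]\big).$$
Each message lowers the conditional entropy by at most $nR$, and the scaling raises it by at least $nR$. Hence $\sigma_j^2=\|H_{t_0+j}\|_{L_2}^2$ satisfies $1\le\sigma_{j+1}^2\le\beta^{-2}\sigma_j^2$.

Stop at the first $j^*$ for which $V=\sum_{j\le j^*}\sigma_j^2\ge L$. Pad the block with zero vectors to the length $\lceil V\rceil$, which is at least $j^*+1$. The block boundaries are deterministic, $j^*\le L$, and $V\le L(1+\beta^{-2})$. Each iteration multiplies the $L_4$ norm by at most $2/\beta$, so $\|X_t\|_{L_4}$ is bounded in terms of $\alpha,\beta,L$.

*The autocorrelation.* Different blocks are uncorrelated. For $t_0\le u\le t\le t_0+j^*$, the vector $H_u-\beta^{t-u}H_t$ is determined by $\mathcal F,C_{t_0},\dots,C_{t-1}$, and $H_t$ has conditional mean zero given these. Therefore
$$\mathbb E\langle H_u,H_t\rangle=n\beta^{t-u}\sigma_{t-t_0}^2 .$$
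The block thus contributes $n\beta^k\sum_{k\le j\le j^*}\sigma_j^2$ to the sum of correlations at lag $k$. The omitted $\sigma_j^2$, those with $j<k$, total at most
$$\min\{V,k\beta^{-2k}\}\le V^{2/3}k^{1/3}\beta^{-2k/3}.$$
After division by $n\lceil V\rceil$, the contribution is therefore within
$$\varepsilon_k=\beta^k/L+(k\beta^k/L)^{1/3}$$
of $\beta^k$. Note that $\sum_k\varepsilon_k=O(L^{-1/3})$.

Expand $\rho_X(k)$ as $\sum_{i,j}f_if_j$ times the time average of $n^{-1}\mathbb E\langle H_{t-i},H_{t+k-j}\rangle$. For fixed $i,j,k$, this average is within $\varepsilon_{|k+i-j|}+o(1)$ of $\beta^{|k+i-j|}$ as $T\to\infty$. It is bounded in terms of $L$ and $\beta$, and it vanishes if $|k+i-j|>L$. These estimates are uniform in $n$ and the code. Since $\sum_j|f_j|<\infty$, dominated convergence and (9) give
$$\eta\triangleq\sum_{k<T}|\rho_X(k)-\alpha^k|\le O(L^{-1/3})+o(1).$$

*The error.* We have $\mathbb E\langle\hat X_t,H_t\rangle=0$ for every $t$. By the Cauchy–Schwarz inequality, the same estimates, and (9),
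$$\overline D\ge\frac{\big(\frac1{nT}\sum_{t<T}\mathbb E\langle X_t,H_t\rangle\big)^2}{\rho_H(0)}\ge1-\delta_1(R)-O(L^{-1/3})-o(1).$$

*Making the autocorrelation exact.* Fix $p\in(0,1)$, and let
$$r(k)=\alpha^k+\frac{1-p}p\big(\alpha^k-\rho_X(k)\big).$$
The matrix $(\alpha^{|t-u|})_{t,u<T}$ has least eigenvalue at least $(1-\alpha)/(1+\alpha)$. The matrix $(r(|t-u|))_{t,u<T}$ differs from it by at most $2\eta/p$ in norm, so it is positive definite for large $L$ and $T$.

With probability $p$, replace $X$ by a Gaussian process whose coordinates are independent and have autocovariance $r$. The mixture lies in $\mathbb S$, with $\kappa$ independent of $n$, $T$ and the code. Its MSE is at least $(1-p)\overline D$. Let $T\to\infty$, then $L\to\infty$, and then $p\to0$. Together with Theorem 1, this proves the claim. ∎

### E. The converse in Theorem 4

Let $G\in\mathbb X$ be the Gauss–Markov process. We change it at one unsampled instant in each period. Set $X_t=G_t$ unless $t\equiv1\pmod s$, and set
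$$X_{ks+1}=\frac\alpha{1+\alpha^2}(G_{ks}+G_{ks+2})+\tilde w\nu_k .$$
The first term is the conditional mean of $G_{ks+1}$ given all other $G_u$, and the conditional covariance is $\tilde w^2I$. As $s\ge2$, no two modified instants are adjacent. So $X$ has the covariance of $G$, provided that the $\nu_k$ have mean zero and covariance $I$, and are uncorrelated with each other and with $G$.

Let $\nu_0$ be an independent standard Gaussian vector. For $k\ge1$, apply Lemma 8 with
$$H=(G_{ks}-\alpha^sG_{(k-1)s})/a,\qquad C=C_{ks},$$
with $\mathcal F$ generated by the earlier samples and the earlier $\nu_j$, and with $Z$ independent of $G$. Here $H$ is standard Gaussian and independent of $\mathcal F$, so Lemma 8(c) gives $\tau(\ln\Gamma)\ge\ln b$. Choose $K=q(\Gamma)$ as in (6), with $\gamma_0=\chi/12$, and put
$$\nu_k=(I-K^2)^{-1/2}(H'-KH).$$

This vector has covariance $I$, has conditional mean zero given $\mathcal F$, and is uncorrelated with $H$. It depends only on the samples up to time $ks$ and on the auxiliary Gaussian vectors. Every $G_u$ is a linear function of those samples plus an independent term, so $\nu_k$ is uncorrelated with $G$. Its $L_4$ norm is bounded in terms of $\eta$. Thus $X\in\mathbb U$.

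We can write $X_{ks+1}$ as $\alpha G_{ks}+\tilde w\nu_k$ plus a zero-mean term of covariance $(w^2-\tilde w^2)I$. That term is independent of the samples up to time $ks$ and of $\nu_k$. The estimate $\hat X_{ks+1}$ is $\mathcal F^+$-measurable. Projecting the rest of the error on $H'$, we get
$$D_{ks+1}\ge w^2-\tilde w^2+\tau\Big(\big(\alpha aK+\tilde w(I-K^2)^{1/2}\big)^2\Big)\ge w^2+\tau(\varphi(K)),$$
where $\varphi(\gamma)=\chi\gamma-3\gamma^2$. The last step uses $\sqrt{1-\gamma^2}\ge1-\gamma$ and $\chi+\tilde w^2\le3$.

On $(0,\gamma_0]$, the function $\varphi$ is increasing, and it is convex in $\ln\gamma$. For small $b$, we have $b<\gamma_0$ and $\varphi(b)+b\varphi'(b)\ln(1/b)\le\varphi(\gamma_0)$. Hence
$$\varphi(q(\gamma))\ge\varphi(b)+b\varphi'(b)\ln(\gamma/b)-\chi\eta,\qquad0<\gamma\le1 .$$
Taking normalized traces gives $D_{ks+1}\ge w^2+\chi b-3b^2-\chi\eta$.

For $2\le j\le s$, the estimate of $X_{ks+j}=G_{ks+j}$ depends only on samples up to time $ks$. Thus $D_{ks+j}\ge1-\alpha^{2j}$. Summing over a period, and letting $T\to\infty$ and then $\eta\to0$, gives the lower bound (3). ∎

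## VIII. Discussion

We have not determined $\delta^*(R,1,\mathbb U)$ exactly below the rate threshold of Theorem 2(a). At low rates, the code gains by allocating its bits unevenly over coordinates, and it may gain further by allocating them unevenly over time. The choice between frequent and accurate updates, which [1] settles asymptotically for $\mathbb X$, is therefore open for $\mathbb U$ at these rates. For $s\ge2$, we have obtained only the high-rate expansion.

The restriction to deterministic codes matters. It is part of the definition of a tracking code in [1], and the optimal code there is deterministic, although the quantizers in [1] are allowed shared randomness. Dither that is independent of the process prevents the correlations that we construct. On the other hand, our converse proofs use determinism only to make the messages available to the process. They also apply to randomized codes if the process may depend causally on the messages and on the shared randomness. One includes these in the conditioning $\sigma$-fields.

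The process in Section VII-E has samples that are exactly Gauss–Markov. For $s\ge2$, the sensor therefore has no way to detect the dependence that causes the loss in Theorem 4.

Finally, Theorem 2(b) gives the minimax prediction error at a finite rate for the AR[1] spectrum. As $R\to\infty$, it tends to the Kolmogorov–Szegő value $1-\alpha^2$. It would be interesting to find the corresponding formula for a general spectrum.
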